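# SEXTANT: A SQUARE-ROOT LAW FOR DETERMINISTIC TWO-CIRCUIT REPLAY OF SMOOTH CONVEX TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-circuit training combines immediate compressed gradients with exact anchor gradients that arrive $K$ steps late. COMPASS forecasts weights to offset this delay. We determine how much of the delay *any* deterministic forecast can remove when the goal is to reproduce the dense SGD run. We assume $T$ convex $L$-smooth losses, step size $\eta\le 1/L$, and a compression error that is $\delta$-Lipschitz in the weights, with $\delta\le L$. Costs count gradient evaluations and waiting, in the worst case over all dimensions. For small relative error $\varepsilon\le 1/T$ and $\log(1/\varepsilon)/(\eta\delta)\le K\le T$, the optimal deterministic slowdown is
$$\Theta\Big(\sqrt{\eta\delta K\log(1/\varepsilon)}\Big).$$
The lower bound comes from a tight tradeoff between anchor queries and sequential rounds. It also covers randomized methods with a fixed batch schedule. For deterministic methods and $\varepsilon\le T^{-3}$, it holds even on a single fixed loss. Our method, SEXTANT, attains the bound with a secant forecast and error feedback, whereas the standard Parareal guarantee is linear in $\eta\delta K$. The restriction on the schedule is necessary: for $T\ge K^2$, a random schedule has expected slowdown polylogarithmic in $T/\varepsilon$.

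## 1 INTRODUCTION

Over slow links, a training system can obtain a distorted gradient now or an exact gradient later. The two-circuit design of Ramasinghe et al. (2026) uses both. COMPASS (Anonymous, 2027) adds a secant forecast, so that the anchor differentiates near the weights at which its answer will be used. Both systems are judged by how closely they follow a dense control run. The analysis of COMPASS, however, assumes that the delayed guidance is well aligned, and it gives no guarantee for forecasting.

We study the cost of following the dense run itself. We call this task *replay*: output the iterates that uncompressed, undelayed SGD would produce on the same minibatches. An accurate replay inherits every property of the dense model that is stable under small changes to the weights. Waiting for the anchor at each step achieves this with slowdown $K$, while a perfect forecast would have slowdown $1$. For smooth convex losses with Lipschitz compression error, we find the optimal deterministic slowdown between these extremes.

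Our main result is a lower bound. Let $\gamma=\eta\delta$ measure the sensitivity of one step's compression error to the weights. In high dimension, a deterministic method that reaches small error $\varepsilon$ with $Q$ anchor queries in $1\le D\ll\gamma T$ rounds must satisfy
$$QD\gtrsim\gamma T^2\log(1/\varepsilon).$$
The method may use any forecast, unlimited memory, and an adaptive choice of minibatches. Time is at least $\max\{Q,KD\}$, which gives the square-root law.

SEXTANT matches this bound when $\varepsilon\le 1/T$. Its fast circuit sweeps repeatedly over a window of minibatches. The anchor evaluates each minibatch at a secant forecast formed *across sweeps*, and the forecast's error is subtracted in the next sweep. Finally, we show that a random choice of minibatches can avoid the square-root factor, so the lower bound cannot extend to all randomized methods.

## 2 RELATED WORK

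**Delayed gradients and forecasting.** Arjevani et al. (2020) give tight rates for minimizing quadratics with delayed gradients. Holanda & Cunha (2026) compute stability thresholds for particular look-ahead rules, and McEntire (2026) studies speculative weight prediction empirically. Our lower bound places no restriction on the forecasting rule.

**Parallel-in-time methods.** Parareal (Lions et al., 2001) is the closest earlier algorithm. It corrects a cheap sequential solver with exact steps computed in parallel. Its standard nonlinear analysis (Gander & Hairer, 2008) gives $O(\gamma W+\log(1/\varepsilon))$ sweeps for a window of $W$ steps. Related iterations are used for sampling (Anari et al., 2024; Zhou & Sugiyama, 2024) and gradient descent (Araújo et al., 2026). Chebyshev approximation gives a square-root saving for one fixed quadratic (Sachdeva & Vishnoi, 2014). Newton-type methods (Gonzalez et al., 2025) use Jacobians, which our oracle does not supply. Kung (1976) limits the speedup of rational recurrences in an exact arithmetic model. We know of no earlier query–round tradeoff for approximating convex gradient trajectories.

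**Oracle complexity.** For minimization, a surrogate with $\delta$-Lipschitz gradient error gives a round complexity proportional to $\sqrt\delta$ (Arjevani & Shamir, 2015; Kovalev et al., 2022). Woodworth & Srebro (2016) separate deterministic from randomized finite-sum minimization. We borrow their idea of hiding new directions in unqueried components, within the resisting-oracle method of Nemirovski & Yudin (1983). In our problem, the hidden components must also appear in training order.

**Other tools.** Moving a vector by slowly rotating projections is known as Zeno dragging (Aharonov & Vardi, 1980). Our averaging follows accelerated and contracting proximal methods (Nesterov, 2004; Doikov & Nesterov, 2020). The error feedback follows Malitsky & Tam (2020). The random schedule uses multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015).

## 3 PRELIMINARIES: TWO-CIRCUIT REPLAY

The *dense run* starts from a known $w_1\in\mathbb R^d$ and takes the steps
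$$w_{t+1}=w_t-\eta\nabla f_t(w_t),\qquad t=1,\dots,T.$$
The losses are fixed in advance, and any of them can be queried at any time. Given $(t,x)$, the *anchor* returns $\nabla f_t(x)$ and the *fast circuit* returns $g_t^{\rm fast}(x)$.

**Assumption 1 (Losses).** Each $f_t$ is convex and $L$-smooth, and $0<\eta\le1/L$.

**Assumption 2 (Compression error).** Each map $\nabla f_t-g_t^{\rm fast}$ is $\delta$-Lipschitz, where $0<\delta\le L$ is known.

We write $\gamma=\eta\delta\le1$. The fast gradient may have an arbitrarily large bias and need not be a gradient field. For example, let $f(w)=\frac12\|Xw-y\|^2$, and let the codec replace the activations $X$ by $XP$ for an orthogonal projector $P$. The error then has Lipschitz constant at most $2\|X\|\,\|X(I-P)\|$. A system without a fast circuit corresponds to $g^{\rm fast}=0$ and $\delta=L$.

Let $R=\max_t\|w_t-w_1\|$ and $0<\varepsilon\le1/2$. An *$\varepsilon$-replay* is a sequence $\hat w_1,\dots,\hat w_{T+1}$ with
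$$\mathbb E\max_t\|\hat w_t-w_t\|^2\le\varepsilon^2R^2,$$
where the expectation is over the algorithm's coins. Throughout, $\Lambda=\log(4T/\varepsilon)$. Algorithms must work in every dimension, with cost bounds independent of $d$.

In each *tick*, an algorithm may evaluate one fast gradient and submit one anchor query. The anchor answers $K$ ticks later, and other computation is free. The *slowdown* is the number of ticks divided by $T$.

A *round* is a batch of anchor queries chosen before any of their answers is seen. An algorithm with $D$ rounds, $Q$ anchor queries, and $O(Q)$ fast gradients takes $O(Q+KD)$ ticks. Conversely, grouping ticks in blocks of $K$ turns an algorithm that takes $\mathcal T$ ticks into one with
$$Q\le\mathcal T,\qquad D\le\mathcal T/K.\tag{1}$$
A randomized algorithm has a *fixed schedule* if the indices $t$ queried in each round (or tick) depend on neither the losses nor its coins. Its query points remain unrestricted. A periodic anchor cadence is one example.

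## 4 METHOD

SEXTANT processes consecutive windows of at most $W$ steps, starting each from the previous window's output. A window shorter than $\Lambda$ is run sequentially on the anchor. Otherwise, we write $W$ for its length and number its steps $1,\dots,W$. Set
$$\varphi_t=\eta f_t,\qquad h_t=\eta g_t^{\rm fast},\qquad b_t=\nabla\varphi_t-h_t.$$
Evaluating $b_t$ takes one call to each circuit. Let $n=2^J$ be the smallest power of two with $n\ge\max\{2,\sqrt{6\gamma W/\Lambda}\}$, and let $\lambda=36\gamma/n$.

### 4.1 FORECASTING ACROSS SWEEPS

For each step we keep a trajectory estimate $z_t$ and an average $y_t$, both initialized at the window's starting point. We run $\lceil8\Lambda\rceil$ *epochs* of $N=24n$ sweeps. An epoch starts from $(z^0,y^0)$, and $z_1$ never changes. Sweep $k$ computes, for $t=1,\dots,W$ in order,
$$y_t^k=\frac{ny_t^{k-1}+z_t^k}{n+1},\qquad z_{t+1}^k=\frac{z_t^k-F_t^k+\lambda z_{t+1}^{k-1}}{1+\lambda}.\tag{2}$$
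The direction $F_t^k$ should approximate $\nabla\varphi_t(y_t^k)$, but $y_t^k$ is unknown before the sweep. The anchor therefore uses the forecast
$$\tilde y_t^k=\frac{ny_t^{k-1}+z_t^{k-1}}{n+1},\qquad\tilde y_t^0=y_t^0.$$
For $k\ge2$, this is the secant extrapolation $y_t^{k-1}+\frac n{n+1}(y_t^{k-1}-y_t^{k-2})$.

### 4.2 FORECAST-ERROR FEEDBACK

We correct the current fast gradient by its error at the forecast. We also subtract the error made by the previous forecast:
$$F_t^k=h_t(y_t^k)+b_t(\tilde y_t^k)-\big[b_t(\tilde y_t^{k-1})-b_t(y_t^{k-1})\big].\tag{3}$$
Every anchor point in Eq. (3) is known before sweep $k$, so a sweep needs one round. The next epoch starts from the average of $(z^k,y^k)$ over $1\le k\le N$. After the last epoch, we output the $z$ component of this average.

### 4.3 A RANDOM SCHEDULE

The randomized variant skips most queries. We suppress $t$, write $G^k=\nabla\varphi(y^k)$, and set $y^k=y^0$ for $k<0$. In every epoch, each step draws all of the following variables independently.

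Draw $o$ uniformly from $\{0,\dots,n-1\}$. For $0\le j\le J$, let $\lfloor k\rfloor_j$ be the largest point of $o+2^j\mathbb Z$ not exceeding $k$. With Bernoulli variables $\xi_{j,a}$ of mean $p_j=\min\{1,15J2^j/n\}$, define
$$\hat G^k=G^{\lfloor k\rfloor_J}+\sum_{j=0}^{J-1}\frac{\xi_{j,\lfloor k\rfloor_j}}{p_j}\Big(G^{\lfloor k\rfloor_j}-G^{\lfloor k\rfloor_{j+1}}\Big).$$
Let $\pi$ be the equal mixture of the uniform distributions on $\{1,\dots,2^j\}$ for $0\le j<J$. With $\beta=1/10$ and Bernoulli variables $\xi_k$ of mean $p=\min\{1,3/n\}$, we replace $F^k$ in Eq. (2) by
$$\hat F^k=(1+\beta)\Big[\hat G^{k-1}+\frac{\xi_k}{p}\big(F^k-G^{k-1}\big)\Big]-\beta\sum_i\pi_i\hat G^{k-i}.\tag{4}$$
A term multiplied by a zero coin is not evaluated, and earlier answers are cached. All anchor points are again known before the sweep. Each epoch returns $(z^k,y^k)$ for one uniformly random $k\in\{1,\dots,N\}$, instead of the average.

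## 5 ANALYSIS

All results use Assumptions 1 and 2. Appendix A proves the lower bound, and Appendix B proves the upper bounds.

**Theorem 1 (Query–round tradeoff).** *There is a universal constant $c>0$ with the following property. Let $\varepsilon\le c$ and $D+1\le c\gamma T$. An algorithm that computes an $\varepsilon$-replay with at most $D$ rounds and $Q$ anchor queries satisfies*
$$Q(D+1)\ge c\,\gamma T^2\log(1/\varepsilon)$$
*in each of these cases:*

*(a) it is deterministic, even if it need only be correct on convex quadratics;*

*(b) it is deterministic and $\varepsilon\le T^{-3}$, even if it need only be correct when $f_1=\dots=f_T$;*

*(c) it is randomized with a fixed schedule.*

**Theorem 2 (Matching algorithm).** *For every integer $1\le W\le T$, deterministic SEXTANT computes an $\varepsilon$-replay with*
$$D=O\Big(\frac TW\big(\Lambda+\sqrt{\gamma W\Lambda}\big)\Big),\qquad Q=O\Big(T\big(\Lambda+\sqrt{\gamma W\Lambda}\big)\Big),$$
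*and $O(Q)$ fast gradients. In particular, $QD=O(\gamma T^2\Lambda)$ whenever $\gamma W\ge\Lambda$.*

**Corollary 3 (Square-root law).** *Let $\varepsilon\le\min\{c,1/T\}$ and $\log(1/\varepsilon)/\gamma\le K\le T$. The optimal worst-case slowdown of deterministic algorithms, and also of fixed-schedule algorithms, is $\Theta(\sqrt{\gamma K\log(1/\varepsilon)})$. If $\varepsilon\le T^{-3}$, the deterministic statement also holds for a single fixed loss.*

*Proof.* Here $\Lambda=O(\log(1/\varepsilon))$, so Theorem 2 with $W=K$ gives the upper bound. For the lower bound, at least one anchor answer is needed to distinguish zero losses from linear ones. Hence $\mathcal T\ge K$, and Eq. (1) gives $D+1\le2\mathcal T/K$. By Theorem 1, either $2\mathcal T/K>c\gamma T$ or $2\mathcal T^2/K\ge c\gamma T^2\log(1/\varepsilon)$. Since $\gamma K\ge\log(1/\varepsilon)$, both alternatives give the claim. □

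**Theorem 4 (Random schedules).** *Randomized SEXTANT with $W=T$ computes an $\varepsilon$-replay in $O(\Lambda+\sqrt{\gamma T\Lambda})$ rounds. In expectation, it makes $O(T\Lambda\log^2(2T))$ calls to the two circuits.*

Table 1: Slowdown in the regime of Corollary 3, with $T\ge K^2$.

| Method | Slowdown ↓ |
|---|---|
| Wait for the anchor | $K$ |
| Parareal, standard analysis | $O(\gamma K)$ |
| SEXTANT, deterministic | $O(\sqrt{\gamma K\Lambda})$ |
| Any deterministic or fixed-schedule method | $\Omega(\sqrt{\gamma K\Lambda})$ |
| SEXTANT, random schedule | $O(\Lambda\log^2(2T))$ in expectation |

We draw three consequences. First, the fast circuit and the anchor trade off through the single product $\eta\delta K$. Once it is large, no forecast with a fixed cadence can follow every dense run to small constant error at constant slowdown. This remains true when the anchor sends full-precision gradients.

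Second, the tradeoff determines the deterministic parallel speedup of ordinary gradient descent at high accuracy. Take one smooth convex loss, $\eta=1/L$, no fast circuit, and $\varepsilon\le\min\{c,T^{-3}\}$. With $P$ gradient evaluations per round, where $\log(1/\varepsilon)\le P\le T$, we have $Q\le PD$. Theorems 1(b) and 2 then give an optimal speedup of $T/D=\Theta(\sqrt{P/\log(1/\varepsilon)})$. The limit applies to every deterministic parallel-in-time method that accesses the loss only through gradients.

Third, randomizing the query points does not overcome this limit, but randomizing the minibatch schedule does. For $\gamma=1$, $T=K^2$, and $\varepsilon=T^{-3}$, it lowers the slowdown from $\Theta(\sqrt{K\log K})$ to $O(\log^3K)$.

**Remark 1 (Scope).** The lower bound concerns worst-case trajectories in high dimension. Matching only the final loss may be easier. For $\gamma K<\log(1/\varepsilon)$ and $K\le T$, we determine the slowdown only within a factor $O(\Lambda)$. The upper bounds use exact anchor messages and revisit minibatches. They do not cover AdamW, nonconvex losses, or rollouts that depend on the current policy. The random schedule saves gradient evaluations, but its sweeps still perform vector arithmetic at every step.

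## 6 CONCLUSION

For accurate replay of smooth convex training with Lipschitz compression error, forecasting reduces the cost of a long delay from order $\eta\delta K$ to order $\sqrt{\eta\delta K\log(1/\varepsilon)}$. No deterministic or fixed-schedule method does better in the worst case. Further savings require randomness in the choice of minibatches sent to the anchor.

## 7 AI USE STATEMENT

An AI system produced this manuscript and its proofs. They have not been independently verified.

## A THE QUERY–ROUND TRADEOFF

We rotate the dense iterate into new directions during steps that the algorithm has not recently queried. A rotation spread over many steps loses little norm, so forcing a large loss requires many queries. We run many such processes in orthogonal subspaces, which prevents the algorithm from concentrating its queries on one of them.

### A.1 SETUP

All hard instances have convex $\delta$-smooth losses and $g^{\rm fast}=0$, so both assumptions hold. Let $M=D+1$. We treat the output $\hat w_{T+1}$ as a query point in round $M$. Assume $M\le\gamma T/20$, and set
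$$\ell=\Big\lfloor\frac T{2M}\Big\rfloor\ge\frac{0.45\,T}M\ge\frac9\gamma,\qquad\sigma^2=\exp\Big(-5-\frac{800\,QM}{\gamma T^2}\Big).\tag{5}$$
Split the first $2M\ell$ steps into consecutive blocks $1,\dots,2M$ of length $\ell$. There are $M$ *threads*, indexed by $i=1,\dots,M$. For $1\le\alpha\le r\le M$, let $I_i(\alpha,r)$ be the union of blocks $i+\alpha,\dots,i+r$. Let $U_i(\alpha,r)$ contain the steps of $I_i(\alpha,r)$ that are not queried in rounds $\alpha,\dots,r-1$.

Each thread divides the rounds into *phases*, the first starting in round 1. A phase that started in round $\alpha$ continues past round $r$ if
$$r<M\qquad\text{and}\qquad|U_i(\alpha,r+1)|\ge\tfrac12|I_i(\alpha,r+1)|.$$
Otherwise it *closes* in round $r$, with length $m=r-\alpha+1$ and *support* $U_i(\alpha,r)$. If $r<M$, the next phase starts in round $r+1$. This decision uses only the queries made through round $r$.

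The support has at least $m\ell/2$ steps, because either $r=\alpha$ or the phase continued past round $r-1$. Within a thread, each support lies entirely before the next.

We also use the following fact (Moreau, 1965). For a proper closed convex function $\Psi$, the envelope $x\mapsto\min_v\{\Psi(v)+\frac12\|v-x\|^2\}$ is convex and 1-smooth. Its gradient is $x-\operatorname{prox}_\Psi(x)$, where $\operatorname{prox}_\Psi(x)$ is the unique minimizer.

### A.2 LEMMAS

**Lemma 5 (Slow rotation).** *Let $u,u'$ be orthonormal and let $s\ge4/\gamma$ be an integer. There are unit vectors $a_1,\dots,a_s\in\operatorname{span}(u,u')$, with coefficients depending only on $s$ and $\gamma$, such that*
$$(I-\gamma a_sa_s^\top)\cdots(I-\gamma a_1a_1^\top)u=\rho u',\qquad\rho\ge e^{-10/(\gamma s)}.$$

*Proof.* For a unit vector $v$ in this plane, let $v^\perp$ be its image under the quarter turn taking $u$ to $u'$. For $\chi\in[0,\pi/4]$ and $a=v\sin\chi-v^\perp\cos\chi$,
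$$(I-\gamma aa^\top)v=(1-\gamma\sin^2\chi)\,v+\gamma\sin\chi\cos\chi\;v^\perp.$$
The image has norm at most 1, so its angle $\theta$ from $v$ satisfies $\theta\ge\sin\theta\ge\gamma\sin\chi\cos\chi$. This angle is zero at $\chi=0$ and at least $\gamma/2$ at $\chi=\pi/4$. By continuity, some $\chi$ gives $\theta=\pi/(2s)$, and then $\sin\chi\le\sqrt2\,\theta/\gamma$. The norm of the image is at least
$$1-\gamma\sin^2\chi\ge e^{-2\gamma\sin^2\chi}\ge e^{-4\theta^2/\gamma}.$$
Repeating this $s$ times completes the quarter turn with factor at least $e^{-\pi^2/(\gamma s)}$. □

Applied to the support of a phase of length $m$, Lemma 5 gives a factor of at least $e^{-20/(\gamma\ell m)}$. Let $\rho_i$ be the product of the factors over the phases of thread $i$.

**Lemma 6 (Short phases require many queries).** *If at most $Q$ distinct (round, step) pairs are queried, then $\frac1M\sum_i\rho_i^2\ge\sigma^2$.*

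*Proof.* We bound $\sum1/m$ over all phases of all threads. The $M$ phases that close in round $M$ contribute at most $M$.

Consider any other phase, belonging to thread $i$ and covering rounds $\alpha,\dots,r$. Since it closed, more than $(m+1)\ell/2$ steps of $I_i(\alpha,r+1)$ were queried in those rounds. Charge $2/(\ell m(m+1))$ to each corresponding pair. These charges total at least $1/m$.

Now fix a queried pair in round $r_0$ and block $q$. At most one phase of each thread charges it. If a phase of thread $i$ does, then $\alpha\le r_0\le r$ and $i+\alpha\le q\le i+r+1$. Thus $j=q-i-r_0$ lies in $[1-m,m]$, which means $m\ge\max\{j,1-j\}$. Different threads give different $j$, and each positive integer equals $\max\{j,1-j\}$ for exactly two integers $j$. The pair therefore receives at most
$$2\sum_{m\ge1}\frac2{\ell m(m+1)}=\frac4\ell.$$
It follows that $\sum1/m\le M+4Q/\ell$. By Jensen's inequality and Eq. (5),
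$$\frac1M\sum_i\rho_i^2\ge\exp\Big(-\frac{40}{\gamma\ell}-\frac{160\,Q}{\gamma\ell^2M}\Big)\ge\sigma^2.\qquad\square$$

**Lemma 7 (Resisting oracle).** *Consider instances with $\|w_1\|=1$ and $f_t(w)=\frac\delta2\|\Pi_tw\|^2$, where each $\Pi_t$ is an orthogonal projector. Let $d\ge Q+M(M+1)+1$. Every deterministic algorithm that uses at most $D$ rounds and $Q$ queries on these instances has $\|\hat w_{T+1}-w_{T+1}\|\ge\sigma$ on one of them.*

*Proof.* Give the threads orthonormal *head* vectors, and let $w_1$ be their sum divided by $\sqrt M$. Initially, every $\Pi_t$ is zero.

After seeing the queries of round $r$, process each phase that closes in this round. Let $u$ be its thread's head. Choose a unit vector $u'$ orthogonal to all previous heads and to all query points through round $r$, which the dimension permits. Assign the vectors of Lemma 5, in order, to the steps $t$ of the support, and add $a_ta_t^\top$ to $\Pi_t$. Make $u'$ the new head. Once all closing phases are processed, answer round $r$ with the current matrices.

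Each step receives at most one vector per thread, and the threads use orthogonal subspaces. Hence each $\Pi_t$ remains an orthogonal projector.

Earlier answers also remain correct. Suppose the phase started in round $\alpha$, and let $(t,x)$ be a query to its support made before round $r$. By the definition of the support, this query was made by round $\alpha-1$. The head $u$ was created in round $\alpha-1$, so both $u$ and $u'$ are orthogonal to $x$. Thus $a_ta_t^\top x=0$.

On the final instance, the threads evolve separately and perform their rotations in order. Therefore $w_{T+1}=M^{-1/2}\sum_i\rho_iu_i$, where the $u_i$ are the final heads. These were created in round $M$ and are orthogonal to $\hat w_{T+1}$. Lemma 6 completes the proof. □

### A.3 MAIN RESULT

*Proof of Theorem 1(a).* The dense run in Lemma 7 stays in the unit ball, so $R\le2$ and $\sigma^2\le4\varepsilon^2$. Taking logarithms in Eq. (5) gives $QM\ge\gamma T^2\log(1/\varepsilon)/800$ for $\varepsilon\le10^{-4}$. □

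*Proof of Theorem 1(b).* We encode a sequence of losses in one loss, using an extra coordinate as a clock. Take an instance of Lemma 7 with $T'=\lfloor T/2\rfloor$ steps and with $\delta/2$ in place of $\delta$. Set $P_{2t}=\Pi_t$, and set $P_s=0$ for odd $s\le T$. For $1\le s\le T+1$, define
$$\kappa_s=\frac{6(T+1)\sqrt T}\gamma\Big(1-\frac\gamma{T+1}\Big)^{s-1},\qquad\tau_s=\Big(1+\frac1T\Big)\kappa_s.$$
Since $(1-\frac1{T+1})^T\ge1/e$, each gap $\kappa_s-\kappa_{s+1}$ lies in $[2\sqrt T,6\sqrt T]$. For $\|v\|\le1$, let
$$q_s(\kappa,v)=\frac{\kappa^2-(\kappa-\kappa_s)^2}{2T}+\frac12\|P_sv\|^2,$$
and let $q_s=+\infty$ otherwise. The first term is affine in $\kappa$, so $\Psi=\max_{s\le T}q_s$ is convex. Let $f$ be $\delta$ times the envelope of $\Psi$.

If $s'\ne s$ and $\kappa_{s'}$ lies between $\kappa$ and $\kappa_s$, endpoints included, then $(\kappa-\kappa_s)^2\ge(\kappa-\kappa_{s'})^2+4T$. Hence
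$$q_{s'}(\kappa,v)>q_s(\kappa,v)\qquad\text{for all }\|v\|\le1.\tag{6}$$
We will also use the observation that if $\Psi'\le\Psi$, with equality at $\operatorname{prox}_{\Psi'}(x)$, then $\operatorname{prox}_\Psi(x)=\operatorname{prox}_{\Psi'}(x)$.

*Simulating a query.* Let $x=(\tau,w)$ with $\tau_{s+1}\le\tau\le\tau_s$ and $s<T$. Put $\Psi'=\max\{q_s,q_{s+1}\}$ and $(\kappa,v)=\operatorname{prox}_{\Psi'}(x)$. If $\kappa>\kappa_s$, only $q_s$ is active by Eq. (6). Optimality in $\kappa$ then gives $\tau=\kappa+\kappa_s/T>\tau_s$, a contradiction. Similarly, $\kappa\ge\kappa_{s+1}$. Eq. (6) now shows that $\Psi=\Psi'$ at $(\kappa,v)$, so this point is $\operatorname{prox}_\Psi(x)$. For $\tau\ge\tau_1$, the choice $\Psi'=q_1$ gives $\kappa\ge\kappa_1$ and the same conclusion. For $\tau\le\tau_T$, we use $\Psi'=q_T$.

In every case, $\Psi'$ involves at most one unknown projector $P$, whose index is determined by $\tau$. Let $E=\operatorname{span}(w,Pw)$. Projection onto $E$ commutes with $P$, so it increases none of $\|v\|$, $\|Pv\|$, and $\|v-w\|$. The minimizer therefore has $v\in E$, and the restriction of $P$ to $E$ is determined by $w$ and $Pw$. Thus one query to the original instance determines $\nabla f(x)$.

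*The dense run.* Let $x=(\tau_s,w)$ with $\|w\|\le1$. Then $\operatorname{prox}_{q_s}(x)=(\kappa_s,w-\frac12P_sw)$, and $\Psi=q_s$ at this point by Eq. (6). A gradient step on $f$ therefore maps
$$(\tau_s,w)\mapsto\big(\tau_{s+1},\,w-\tfrac\gamma2P_sw\big).$$
Starting from $(\tau_1,w_1)$, $T$ such steps reproduce the original run in the second component, with $R\le14T^{3/2}$.

An $\varepsilon$-replay for $f$ thus solves the original instance with the same $D$ and $Q$, and with error at most $14T^{3/2}\varepsilon\le14\sqrt\varepsilon$. For small $c$, Lemma 7 applies with parameters $(T',\gamma/2)$ and gives
$$\frac{1600\,QM}{\gamma T'^2}\ge\log(1/\varepsilon)-5-\log196\ge\tfrac12\log(1/\varepsilon).\qquad\square$$

*Proof of Theorem 1(c).* The schedule determines all phases in advance. By Lemma 6, some thread has factor $\rho\ge\sigma$. Let its phases close in rounds $r_1<\dots<r_H=M$, and set $r_0=0$. Fix a unit vector $u_0=w_1$, and extend it to a uniformly random orthonormal sequence $u_0,\dots,u_H$. On the support of phase $j$, take the vectors $a_t$ of Lemma 5 for the pair $(u_{j-1},u_j)$.

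Let $\zeta=\sigma/(4T)$ and $f_t=\frac\delta2\operatorname{dist}(\cdot,\mathcal C_t)^2$. On the supports, set
$$\mathcal C_t=\{v:\|v\|\le1,\ |\langle a_t,v\rangle|\le\zeta\},$$
and elsewhere let $\mathcal C_t$ be the unit ball. Within the ball, projection onto $\mathcal C_t$ only clips the component along $a_t$. Each dense step therefore stays in the ball and differs from the corresponding linear step by at most $\zeta$. The linear steps are nonexpansive, so $\|w_{T+1}-\rho u_H\|\le\sigma/4$.

Consider an idealized oracle that treats $\mathcal C_t$ as the ball whenever the support of phase $j$ is queried before round $r_j$. By the definition of the support, such a query occurs no later than round $r_{j-1}$. With this oracle, a query point $x$ in round $r$ depends only on the coins and on the $u_j$ with $r_j<r$. Conditionally on these, each remaining $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. Hence $\mathbb E\langle u_j,x\rangle^2\le\|x\|^2/(d-M)$.

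For large $d$, Markov's inequality and a union bound show that, with probability at least $1/2$,
$$|\langle u_j,x\rangle|\le\zeta\|x\|/2$$
for every $j\ge1$ and every query point $x$ in a round $r\le r_j$, including the output.

On this event, every query answered with the ball in place of $\mathcal C_t$ has $|\langle a_t,x\rangle|\le\zeta\|x\|$. Its projection onto the ball then lies in $\mathcal C_t$, so the answer was correct and the true and idealized runs coincide. If $\|\hat w_{T+1}\|\le2$, the error along $u_H$ is at least $\rho-\sigma/4-\zeta\ge\sigma/2$. Otherwise the error exceeds 1. Therefore $\sigma^2/8\le4\varepsilon^2$, and we conclude as in part (a). □

## B CONVERGENCE ANALYSIS OF SEXTANT

### B.1 SETUP

Fix one epoch of one window, and condition on its input. Here $w_t$ denotes the exact run from the window's starting point. Sums over $k$ range over $1,\dots,N$, and $\Delta x^k=x^k-x^{k-1}$.

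At step $t$, we measure points relative to $w_t$ and directions relative to $\nabla\varphi_t(w_t)$, and we subtract from $\varphi_t$ its tangent at $w_t$. The maps $b_t$ keep their values. Eqs. (2)–(4) retain their form, since $w_{t+1}=w_t-\nabla\varphi_t(w_t)$ and the gradient coefficients in Eq. (4) sum to one. In these coordinates,
$$z_1^k=0,\qquad\varphi_t\ge0,\qquad\varphi_t(0)=0,\qquad\nabla\varphi_t(0)=0.$$

Write $\mathcal B(x,x')=\varphi(x)-\varphi(x')-\langle\nabla\varphi(x'),x-x'\rangle$. For convex 1-smooth $\varphi$, we have (Nesterov, 2004, Theorem 2.1.5)
$$\mathcal B(x,x')\ge\tfrac12\|\nabla\varphi(x)-\nabla\varphi(x')\|^2.\tag{7}$$
Let $G^k=\nabla\varphi(y^k)$, $\psi^k=\mathcal B(0,y^k)$, and $P^k=\langle G^k,y^k\rangle$. Then $P^k=\varphi(y^k)+\psi^k\ge\|G^k\|^2$. Finally, define
$$V_t=\|z_t^N\|^2+\sum_k\|\Delta z_t^k\|^2,\qquad S_t=\sum_k\big(2\langle F_t^k,z_t^k\rangle-\|F_t^k\|^2\big)+\lambda V_t.$$
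For the randomized variant, $\hat F$ replaces $F$ in $S_t$.

### B.2 LEMMAS

**Lemma 8 (Forecast error).** *Let $e^k=b(\tilde y^k)-b(y^k)$. Then $F^k=G^k+\Delta e^k$, and*
$$\Big|\sum_k\langle\Delta e^k,z^k\rangle\Big|\le\frac\gamma nV,\qquad\sum_k\|\Delta e^k\|^2\le\frac{4\gamma^2}{n^2}V\le\frac{4\gamma}nV.$$

*Proof.* The identity is Eq. (3). We have $e^0=0$ and $y^k-\tilde y^k=\Delta z^k/(n+1)$, so $\sum_k\|e^k\|^2\le\gamma^2V/n^2$. This gives the second bound. Summation by parts gives
$$\sum_k\langle\Delta e^k,z^k\rangle=\langle e^N,z^N\rangle-\sum_{k<N}\langle e^k,\Delta z^{k+1}\rangle,$$
and Cauchy–Schwarz gives the first bound. □

**Lemma 9 (Deterministic directions).** *For Eq. (3), $S\ge\frac14\sum_k\varphi(y^k)-3n\varphi(y^0)$.*

*Proof.* Since $z^k=y^k+n\Delta y^k$, convexity gives $\sum_k\langle G^k,z^k\rangle\ge\sum_kP^k-n\varphi(y^0)$. Also, $\|F^k\|^2\le\frac32P^k+3\|\Delta e^k\|^2$. By Lemma 8,
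$$S\ge\tfrac12\sum_kP^k-2n\varphi(y^0)+(\lambda-14\gamma/n)V.$$
The claim follows from $P^k\ge\varphi(y^k)\ge0$. □

**Lemma 10 (Sampled directions).** *For Eq. (4), conditionally on the randomness of all earlier steps, $\mathbb ES\ge\frac14\sum_kP^k-3nP^0$.*

*Proof.* By induction on $t$ in Eq. (2), the entire sequence $(z_t^k)_{k\le N}$ depends only on the randomness of steps before $t$. Thus $z^k$, $y^k$, $G^k$, and $e^k$ are fixed under the conditioning. The telescoping sum gives $\mathbb E\hat G^k=G^k$, so
$$\mathbb E\hat F^k=H^k+(1+\beta)\Delta e^k,\qquad H^k=G^k+\beta\sum_i\pi_i(G^k-G^{k-i}).$$
Let $X_j=\sum_k\|G^k-G^{k-2^j}\|^2$ and $\mathcal B_i^k=\mathcal B(y^k,y^{k-i})$. Every lag in the support of $\pi$ is at most $n/2$.

*Alignment.* Expanding the definitions gives $\langle G^k-G^{k-i},y^k\rangle=\psi^k-\psi^{k-i}+\mathcal B_i^k$. Its sum over $k$ is at least $-i\psi^0$, so
$$\sum_k\langle H^k,y^k\rangle\ge\sum_kP^k-\beta n\psi^0/2.$$
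Next, Eq. (7) and the convexity of $\mathcal B(\cdot,y^{k-i})$ give
$$\langle G^k,\Delta y^k\rangle\ge\varphi(y^k)-\varphi(y^{k-1})+\tfrac12\|\Delta G^k\|^2,\qquad\langle G^k-G^{k-i},\Delta y^k\rangle\ge\mathcal B_i^k-\mathcal B_{i-1}^{k-1}.$$
We have $\mathcal B_0^k=\mathcal B_i^0=0$. The difference $\pi_i-\pi_{i+1}$ equals $1/(J2^j)$ at $i=2^j$ with $j<J$, and vanishes elsewhere. Therefore
$$\sum_{k,i}\pi_i(\mathcal B_i^k-\mathcal B_{i-1}^{k-1})\ge\sum_{k,i}(\pi_i-\pi_{i+1})\mathcal B_i^k\ge\frac1{2J}\sum_{j<J}2^{-j}X_j.$$
Combining these bounds through $z^k=y^k+n\Delta y^k$ yields
$$2\sum_k\langle H^k,z^k\rangle\ge2\sum_kP^k-2nP^0+nX_0+\frac n{10J}\sum_{j<J}2^{-j}X_j.\tag{8}$$

*Variance.* Given $o$, the levels of $\hat G^k$ are independent, and $\lfloor k\rfloor_{j+1}$ equals either $\lfloor k\rfloor_j$ or $\lfloor k\rfloor_j-2^j$. Moreover, $k-\lfloor k\rfloor_j$ is uniform on $\{0,\dots,2^j-1\}$. Averaging over $o$ gives
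$$\sum_k\mathbb E\|\hat G^k-G^k\|^2\le\sum_{j<J}(p_j^{-1}-1)X_j\le\frac n{15J}\sum_{j<J}2^{-j}X_j.$$
These errors vanish for $k\le0$. They enter Eq. (4) through a convolution whose kernel has $\ell_1$ norm at most $1.2$, which multiplies the bound by at most $3/2$. The coins $\xi_k$ are independent of these errors. By Lemma 8, they add variance
$$(1+\beta)^2(p^{-1}-1)\sum_k\|\Delta G^k+\Delta e^k\|^2\le\frac n2\Big(2X_0+\frac{8\gamma^2}{n^2}V\Big).$$
The total variance is thus at most the last two terms of Eq. (8) plus $4\gamma V/n$.

*Squared mean.* Cauchy–Schwarz gives $\|H^k\|^2\le1.2\,\big(1.1\|G^k\|^2+0.1\sum_i\pi_i\|G^{k-i}\|^2\big)$. Hence $\sum_k\|H^k\|^2\le1.44\sum_kP^k+0.06\,nP^0$. Using $\|x+x'\|^2\le1.2\|x\|^2+6\|x'\|^2$ and Lemma 8,
$$\sum_k\|\mathbb E\hat F^k\|^2\le\tfrac74\sum_kP^k+nP^0+29.1\,\gamma V/n.$$

The remaining term $2(1+\beta)\sum_k\langle\Delta e^k,z^k\rangle$ is at least $-2.2\,\gamma V/n$. The multiples of $\gamma V/n$ total at most $35.3$, so $\lambda V$ absorbs them. Subtracting the variance and the squared mean from Eq. (8) proves the lemma. □

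Let $\Phi_t=\varphi_t$ for the deterministic variant and $\Phi_t(y)=\langle\nabla\varphi_t(y),y\rangle$ for the randomized one. With $\mu=\Lambda/W\le1$ and $\omega_t=(1+\mu)^{1-t}$, define
$$\mathcal E(z,y)=\sum_{t=1}^W\Big(\mu\omega_{t+1}\|z_{t+1}\|^2+\tfrac14\omega_t\Phi_t(y_t)\Big).$$

**Lemma 11 (Contraction).** *Each epoch reduces $\mathcal E$ by a factor of at least two, in expectation for the randomized variant.*

*Proof.* Eq. (2) states that $z_t^k-F_t^k=z_{t+1}^k+\lambda\Delta z_{t+1}^k$. Squaring gives
$$\|z_t^k-F_t^k\|^2\ge\|z_{t+1}^k\|^2+\lambda\big(\|z_{t+1}^k\|^2-\|z_{t+1}^{k-1}\|^2+\|\Delta z_{t+1}^k\|^2\big).$$
Let $A_t=\sum_k\|z_t^k\|^2+\lambda V_t$, so that $A_1=0$. Summing over $k$ yields
$$A_{t+1}-A_t+S_t\le\lambda\|z_{t+1}^0\|^2.$$
We multiply by $\omega_t=(1+\mu)\omega_{t+1}$ and sum over $t$. The terms in $A$ total at least $\mu\sum_t\omega_{t+1}A_{t+1}$. Since $n^2\ge6\gamma/\mu$, we also have $\lambda\omega_t\le12n\mu\omega_{t+1}$. Lemma 9 or Lemma 10 now gives
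$$\sum_k\mathbb E\,\mathcal E(z^k,y^k)\le12n\,\mathcal E(z^0,y^0).$$
Dividing by $N=24n$ proves the randomized claim. For the deterministic variant, $\mathcal E$ is convex, so the bound also holds at the average. □

### B.3 MAIN RESULT

*Proof of Theorems 2 and 4.* Suppose the exact run in a window stays within distance $R'$ of its start. Since $\Phi_t(y)\le\|y\|^2$, initially $\mathcal E\le2WR'^2$. Since $\mu\ge1/W$ and $\omega_{W+1}\ge e^{-\Lambda}$, we have $\max_t\|z_t\|^2\le We^\Lambda\mathcal E$. By Lemma 11 and $2W^2\le e^{2\Lambda}$, the output satisfies
$$\mathbb E\max_t\|z_t\|^2\le2^{-8\Lambda}e^{3\Lambda}R'^2\le e^{-2\Lambda}R'^2=\Big(\frac{\varepsilon R'}{4T}\Big)^2.$$
The window uses $O(n\Lambda)=O(\Lambda+\sqrt{\gamma W\Lambda})$ rounds. A window shorter than $\Lambda$ is solved exactly within the same budgets.

For Theorem 2, each sweep makes $O(W)$ calls to each circuit, and there are at most $2T/W$ windows. Gradient steps are nonexpansive by Eq. (7). If a window starts with error $E\le R$, its exact run stays within $E$ of the dense run, so $R'\le2R+2E\le4R$. The window then adds at most $\varepsilon R/T$ to the error. Induction over at most $T$ windows gives total error at most $\varepsilon R$.

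For Theorem 4, there is one window and $R'=R$. Consider one step in one epoch. The top-level terms $G^{\lfloor k\rfloor_J}$ need at most 25 queries. Level $j$ selects $Np_j/2^j\le360J$ increments in expectation, each needing two queries. The coins $\xi_k$ select $Np\le72$ terms in expectation, each needing $O(1)$ calls. The expected total is $O(J^2)=O(\log^2(2T))$. Summing over $T$ steps and $\lceil8\Lambda\rceil$ epochs completes the proof. □
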